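# Priority-Based Load Shedding in Logarithmic Time over Time-Varying Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The regions of a power system must cover a generation deficit by disconnecting their least critical loads, and each region knows only its own loads and a changing estimate of its share of the deficit. Aghajan, Jimenez-Aparicio, Ropp, and Poveda proved that a distributed root-finding recursion solves this problem in finite time, but gave no bound on that time. We give a deterministic algorithm that is exact after $O(T_0+\tau\log(2\Lambda/(c\delta)))$ rounds. Here $\tau$ is the mixing time of the network, $c$ is the spacing of the criticality values, $\delta/\Lambda$ is the relative margin of the deficit, and $T_0$ is the time from which the estimates respect that margin. Messages contain two scalars and four bits. The graphs may be directed, and the regions need no identifiers and no knowledge of $\tau$ or of the network size. Bisection with restarted averaging costs the product of the logarithms of spacing and margin, whereas our bound is their sum. We also prove a lower bound for all deterministic algorithms with bounded messages, and show that a multiway form of our algorithm attains it up to a constant factor. The original recursion can need time linear in $\Lambda/\delta$ for every choice of weights and step sizes.

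## I. INTRODUCTION

When a large generator trips, the grid must disconnect enough demand to arrest the fall in frequency. Loads differ in social importance, so they should be disconnected in order of increasing *criticality*. If the relevant data are spread over several regions, this decision has to be reached through a communication network whose links come and go. Little time is available, so an operator needs to know how many rounds the decision takes.

Aghajan et al. [1] reduce the task to locating the point at which a sum of local step functions crosses the deficit. Their main theorem establishes finite-time convergence on undirected, periodically connected graphs. It requires a known spacing between criticality values, estimates that converge at the rate of the step size, and a deficit that is not exactly a value of the step function. It provides no rate. This paper supplies a near-optimal rate and relaxes each of these hypotheses.

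### A. Literature Review

The shedding threshold is a weighted quantile. Consensus-based quantile estimators with vanishing step sizes are studied in [2], [3]. Zhang and Vasconcelos [4] accelerate them by smoothing. Their analysis concerns fixed undirected graphs, and the resulting complexity is polynomial in the inverse spacing.

A second approach tests candidate thresholds by distributed averaging. Kempe, Dobra, and Gehrke [5] use random pivots, and Xing et al. [6] use bisection for economic dispatch. Running each test to full accuracy gives, in our notation, $O(\tau\log(2/c)\log(2\Lambda/\delta))$ rounds. With random pivots, the logarithm of the number of loads replaces $\log(2/c)$. Haeupler, Mohapatra, and Su [7] remove one logarithm for unweighted data under uniform random gossip on the complete graph. For two processors, Tsitsiklis and Luo [8] remove it in scalar convex optimization by interleaving the search for the point with the refinement of the derivative values. That protocol is the closest ancestor of ours. We are not aware of an additive bound for general time-varying networks.

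On a fixed graph one can aggregate over a spanning tree. Kuhn, Locher, and Wattenhofer [9] give selection algorithms for that setting, and a lower bound for a class of generic algorithms. In dynamic networks, regions with identifiers can compute an exact sum by flooding their values one at a time, as in [10], at the cost of $n$ floods per test. Exact computation is also possible in anonymous dynamic networks [11], [12], with time bounds polynomial in $n$. These methods can be preferable when the weights mix slowly. Our time bound depends on $n$ only through $\tau$.

We borrow three further tools: stopping a consensus iteration by flooding extreme values [13], quantizing transfers so that their sum is preserved [14], and proving lower bounds for selection by round elimination and pointer jumping [15], [16].

### B. Contributions

1. Theorem 1 bounds the settling time by a *sum* of two logarithms, also when the transmitted scalars have logarithmically many bits. The network keeps an already mixed residual at each end of the search interval and starts the next test from both. A test can then be slow only if it greatly reduces the smaller residual, so the costs telescope.
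2. Theorem 2 is a lower bound with no restriction on memory or local computation. Corollary 1 identifies networks and message lengths for which the two bounds agree up to a constant.
3. Corollary 2 and Theorem 3 remove the need to know the spacing, and Corollary 2 covers the boundary case excluded in [1].
4. Proposition 2 shows that no tuning of the recursion in [1] achieves a logarithmic bound, so a different algorithm is needed.

### C. Organization

Section II describes the model and recalls the result of [1]. Section III contains the algorithm and the theorems, which are proved in Section IV. Section V compares the two algorithms on an explicit example, and Section VI concludes. Two lemmas are proved in the Appendix.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Notation

We write $[n]=\{1,\dots,n\}$ and let $e$ be the vector of ones. For $w\in\mathbb R^n$, define the scalars

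$$w^+=\sum_j\max\{w_j,0\},\qquad w^-=\sum_j\max\{-w_j,0\},$$

$$s(w)=w^+-w^-,\qquad \mu(w)=\min\{w^+,w^-\}.$$

Thus $\|w\|_1=|s(w)|+2\mu(w)$. We call $w$ *one-signed* if $\mu(w)=0$. Logarithms are binary unless a base is shown, and $\log_q^+x=\log_q\max\{x,1\}$. The minimum of the empty set is $+\infty$.

### B. The Load-Shedding Problem

There are $m$ loads, partitioned into regional sets $\mathcal L_1,\dots,\mathcal L_n$. A load $\ell$ has a positive demand, also written $\ell$, and a criticality $C(\ell)\in[0,1]$. Distinct criticality values differ by at least $c\in(0,1]$. The cumulative criticality functions (CCFs) of [1] are

$$f_j(z)=\sum_{\ell\in\mathcal L_j:\,C(\ell)\le z}\ell,\qquad f=\sum_{j=1}^n f_j .$$

For a deficit $0<P\le f(1)$, put

$$z^*=\min\{z:f(z)\ge P\},\qquad F^-=\lim_{z\uparrow z^*}f(z),\qquad F^+=f(z^*).$$

Then $F^-<P\le F^+$, and the loads to be shed are those with $C(\ell)\le z^*$.

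Region $j$ maintains outputs $\bar z_j$ and $\zeta_j$. They are *correct* if

$$f(\bar z_j)=F^+,\qquad \zeta_j=\min\{C(\ell):\ell\in\mathcal L_j,\ C(\ell)\ge z^*\}.\tag{1}$$

The first condition says that shedding up to $\bar z_j$ disconnects exactly the right loads. The *settling time* $T$ is the first time from which all outputs are correct forever.

### C. Distributed Priority-Based Load Shedding

Time is synchronous, and round $t=0,1,\dots$ leads from time $t$ to time $t+1$. In round $t$, region $j$ can send to region $i$ if $(j,i)$ is an edge of a directed graph $\mathcal G(t)$. A *time-respecting path* either waits or crosses one current edge in each round. The sequence of graphs is *$B$-connected* if its union over every block $\{kB,\dots,(k+1)B-1\}$ is strongly connected. Region $j$ knows $f_j$ and observes an estimate $p_j(t)$ of its share of $P$.

The method of [1] replaces each step of $f_j$ by a ramp of width $c$ ending at that step, which gives a function $\hat f_j$. It then iterates

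$$\begin{aligned}
x_j(t+1)&=\sum_iW_{ji}(t)x_i(t)-\eta(t)\big(\hat f_j(x_j(t))-p_j(t)\big),\\
\zeta_j(t)&=\min\{C(\ell):\ell\in\mathcal L_j,\ C(\ell)\ge x_j(t)\}.
\end{aligned}\tag{2}$$

Theorem 1 of [1] assumes undirected $B$-connected graphs, up to an indexing of the blocks that changes $B$ by a constant factor. It also assumes $P<F^+$ and bounded estimates satisfying

$$\Big|\sum_jp_j(t)-P\Big|\le\theta\eta(t),\qquad \eta(t)\to0.\tag{3}$$

It concludes that, for suitable $W(t)$ and $\eta(t)$, each $\zeta_j(t)$ reaches the value in (1) in finite time. A separate minimum consensus then produces the threshold.

We use the following weaker hypotheses.

**Assumption 1 (Estimates).** There are $T_0\ge0$ and $0<\delta\le1\le\Lambda$ such that, for all $t\ge T_0$,

$$F^-+\delta\le\sum_jp_j(t)\le F^+-\delta,\qquad f(1)+\sum_j|p_j(t)|\le\Lambda .$$

Neither the estimates nor their sum has to converge. The normalization $\delta\le1\le\Lambda$ matters only for quantized messages. Otherwise it can be arranged by a change of units.

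The regions communicate through column-stochastic matrices $W(t)$. For $i\ne j$, we allow $W_{ij}(t)>0$ only if $(j,i)$ is an edge of $\mathcal G(t)$. Region $j$ knows the $j$th column. Fix an integer $q\ge2$; the basic case is $q=2$.

**Assumption 2 (Mixing).** There are $\tau\in\mathbb N$ and $\rho>0$ such that any $\tau$ consecutive rounds contain an interval $t_1,\dots,t_2$ whose product $\Phi=W(t_2)\cdots W(t_1)$ satisfies

$$\rho\le\Phi_{ij}\le\Big(1+\frac1{2q}\Big)\Phi_{ik}\qquad\text{for all }i,j,k.\tag{4}$$

It follows that $n\le1/\rho$, and that any $\tau$ consecutive rounds contain a time-respecting path from each region to each other region. The next lemma, proved in the Appendix, shows that $B$-connectivity suffices.

**Lemma 1.** Let the graphs be $B$-connected.

(a) Suppose that each $W(t)$ is doubly stochastic, with diagonal entries and edge weights at least $\gamma>0$. Then Assumption 2 holds with $q=2$, $\tau=O(n^2B/\gamma)$, and $\rho=8/(9n)$. This includes Metropolis weights on undirected graphs.

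(b) Suppose that each region splits its column equally among itself and its out-neighbors. Then Assumption 2 holds with $q=2$, $\rho=n^{-nB}$, and a finite $\tau$ depending only on $n$ and $B$.

(c) Suppose that any $D$ consecutive rounds contain time-respecting paths between all ordered pairs, as is always true for $D=nB$. Then there are matrices $W(t)$, depending only on the graph sequence, for which Assumption 2 holds for every $q$ with $\tau=4D$ and $\rho=1/n$. □

## III. MAIN RESULTS

### A. A Search with Two Residuals

Time is divided into *epochs*. For $N=1,2,4,\dots$, epoch $N$ consists of rounds $N,\dots,2N-1$. Within an epoch, a distributed vector $w$ is *mixed* by the rule

$$w_j\leftarrow w_j-\sum_{i\ne j}Q\big(W_{ij}(t)w_j\big)+\sum_{i\ne j}Q\big(W_{ji}(t)w_i\big).\tag{5}$$

With *exact messages*, $Q$ is the identity and (5) is $w\leftarrow W(t)w$. With *quantized messages*, the regions know an admissible $\rho$ and put

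$$\sigma=\frac{\rho}{24qN},\qquad \kappa=\sigma\rho^2q^{-N}.$$

In that case $Q$ rounds toward zero onto the set

$$\{0\}\cup\big\{\pm q^N(1-\sigma)^i:\ 0\le i\le\lceil\sigma^{-1}\ln(q^N/\kappa)\rceil\big\}.$$

A point of this set takes $O(\log(qN/\rho))$ bits. In both cases,

$$|x-Q(x)|\le\sigma|x|+\kappa\qquad\text{for }|x|\le q^N.\tag{6}$$

---

**Algorithm 1** (region $j$, parameters $q$ and $K$)

At each time $N=1,2,4,\dots$, abandon any unfinished work, keep the current outputs, and set $h=\lfloor N/(8K)\rfloor$. If $h\ge1$, do the following.

1. Set $(a,b)\leftarrow(-1,1)$, $\ u_j\leftarrow-p_j(N)$, and $v_j\leftarrow f_j(1)-p_j(N)$.
2. Perform $K$ *stages*, each consisting of steps (i)–(iv).

   (i) Put $z_k=a+k(b-a)/q$ for $0\le k\le q$. For each *pivot* $z_k$, $0<k<q$, set
   $$x^k_j\leftarrow u_j+f_j(z_k)-f_j(a),\qquad y^k_j\leftarrow v_j-f_j(b)+f_j(z_k).$$

   (ii) Run *frames* of $h$ rounds. At the start of a frame, give each of these $2(q-1)$ variables two Boolean flags, recording whether its local value is $\ge0$ and whether it is $\le0$. In each round, mix every variable by (5), and replace every flag by its conjunction with the corresponding flags received. Stop after the first frame at whose end, for every $k$, some flag of $x^k$ or $y^k$ is true.

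   (iii) For each $0<k<q$, take the first true flag in a fixed order, and let $w^k_j$ be the current value of its variable. Call $k$ *positive* if that flag is of type "$\ge0$". Put $w^0_j=u_j$ and $w^q_j=v_j$, and call $q$ positive.

   (iv) For the least positive index $k$, set $(a,b,u_j,v_j)\leftarrow(z_{k-1},z_k,w^{k-1}_j,w^k_j)$.

3. Output $\bar z_j\leftarrow b$ and $\zeta_j\leftarrow\min\{C(\ell):\ell\in\mathcal L_j,\ C(\ell)>a\}$.

---

Three comments explain the design.

(a) The vectors $x^k$ and $y^k$ have the same sum, $f(z_k)-\sum_jp_j(N)$. Once either is one-signed, the sign of that sum is known. The flags detect this event, so no accuracy is prescribed in advance.

(b) For $q=2$, a message has two scalars and four flags. Besides its own loads, a region stores a constant number of variables.

(c) In early epochs the frames may be too short, and the regions may disagree. Missing messages are ignored. Such errors do not persist, because each epoch starts afresh.

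**Theorem 1.** Let Assumptions 1 and 2 hold, and run Algorithm 1 with $K=\lceil\log_q(2/c)\rceil$, using exact or quantized messages. For arbitrary initial outputs,

$$T\le4\max\{T_0,N^*\},\qquad N^*=\tau\Big(8K+2\log_q\frac\Lambda\delta\Big).\tag{7}$$

In particular, for $q=2$,

$$T=O\Big(T_0+\tau\log\frac{2\Lambda}{c\,\delta}\Big).\qquad\square$$

**Remark 1.** The hypotheses of [1, Theorem 1] imply those of Theorem 1. Take $\delta=\min\{1,(P-F^-)/2,(F^+-P)/2\}$, let $T_0$ be a time from which $\theta\eta(t)\le\delta$, and apply Lemma 1(a). If the matrices may be chosen for the given graph sequence, as the statement in [1] allows, Lemma 1(c) gives $T=O(T_0+nB\log(2\Lambda/(c\delta)))$. With exact messages, the only global parameter that Algorithm 1 uses is $c$.

### B. Optimality

For $1\le d\le n-1$, let $\mathcal N(n,d,B)$ be the following network. Regions $1,\dots,d+1$ form a path, and all other regions are attached to region 1. All these links work in both directions in rounds $B-1,2B-1,\dots$, and there are no links in other rounds. The network is $B$-connected, and Lemma 1(c) applies with $D=(d+1)B$.

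Let $\mathcal I(\varepsilon)$ be the class of instances with spacing at least $c=\varepsilon$ that satisfy Assumption 1 with $T_0=0$, $\delta=1$, and $\Lambda=1/\varepsilon$. An algorithm has *$\beta$-bit messages* if each link carries one of at most $2^\beta$ symbols per round and direction, with silence counted as a symbol.

**Theorem 2.** Let $\beta\ge1$ be an integer, put $\nu=3d\beta+7$, and let $\varepsilon\le(8\nu)^{-4}$. Every deterministic algorithm with $\beta$-bit messages on $\mathcal N(n,d,B)$ has

$$T>\frac{dB\log(1/\varepsilon)}{6\log(8\nu)}$$

on some instance in $\mathcal I(\varepsilon)$. This holds even if the regions have identifiers and unlimited memory, know $P$ and the graph sequence, and only have to identify their own loads to be shed. □

**Corollary 1.** There is an absolute constant $C_0$ with the following property. If, in Theorem 2,

$$\beta\ge\max\big\{d,\ C_0\log^2\big(nB\log(1/\varepsilon)\big)\big\},$$

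then the best worst-case deterministic settling time on $\mathcal I(\varepsilon)$ is

$$\Theta\Big(\frac{dB\log(1/\varepsilon)}{\log\beta}\Big).$$

It is attained by one epoch of Algorithm 1 with $q=\lfloor\sqrt\beta\rfloor$. □

**Remark 2.** For $d=1$, an epoch with $q=2$ takes $O(B\log(1/\varepsilon))$ rounds and uses $\beta=O(\log(nB\log(1/\varepsilon)))$ bits per message. It is therefore within a factor $O(\log\beta)$ of every deterministic algorithm with that message length. For $d=n-1$, the bound obtained from Lemma 1(c) in Remark 1 is within a factor $O(\log(n\beta))$ of Theorem 2.

### C. Variations for Unknown Spacing and Zero Margin

In this subsection $q=2$ and Assumption 2 holds.

**Corollary 2.**

(a) Let Assumption 1 hold, and use $K=\lceil\sqrt N\rceil$ in epoch $N$. Then $c$ need not be known, and

$$T=O\big(T_0+\tau^2+\log^2(2/c)+\tau\log(\Lambda/\delta)\big).$$

(b) Let the estimates be bounded and satisfy (3), with $\eta$ known and $\theta$ unknown. Replace $p_j(N)$ in step 1 by $p_j(N)-\sqrt{\eta(N)}-1/N$. With either choice of $K$, the settling time is finite for every $0<P\le f(1)$, including $P=F^+$. □

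**Remark 3.** Mere convergence of the estimates would not suffice in (b), for any deterministic algorithm. Take one region with unit loads of criticalities 0 and 1. Feed it the estimate $1+2^{-k}$, for at least one round, until it sheds both loads. This must happen, since the estimate might remain at that value. Then increase $k$ and repeat. The estimates converge to $P=1$, but the output is wrong infinitely often.

Random pivots, as in [5], remove $c$ from the time bound as well. Suppose that messages are exact and that the regions know some $\bar m\ge m$. Insert one extra frame before each stage and after the last one. In this frame, every load with $a<C(\ell)<b$ draws an independent uniform label in $[0,1]$. The smallest label is flooded together with the criticality of its load, which becomes the next pivot. If there is no such load, the regions execute step 3 and wait for the next epoch. Outputs change only in that event.

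**Theorem 3.** Let Assumption 1 hold, let $0<\alpha<1$, and take $K=\lceil\log_{4/3}(\bar m/\alpha)\rceil$. With probability at least $1-\alpha$, the randomized algorithm has

$$T=O\Big(T_0+\tau\log\frac{2\bar m\Lambda}{\alpha\delta}\Big).\qquad\square$$

## IV. ANALYSIS AND PROOFS

### A. Generalized Formulation and Auxiliary Results

The time needed to reveal the sign of a sum is governed by the mass of the minority sign.

**Lemma 2.** Let Assumption 2 hold and let $N\ge\tau$. Suppose that $w$ evolves by (5) from a vector with $\|w\|_1\le q^N$, $|s(w)|\ge q^{-N}$, and $\mu(w)=\mu_0$. Then $s=s(w)$ stays constant and $\mu(w)$ never increases. Moreover, $w$ is one-signed after at most

$$\tau\big(2+\log_q^+(\mu_0/|s|)\big)$$

rounds. □

*Proof.* Since $Q$ rounds toward zero, we have $Q(W_{ij}w_j)=\tilde W_{ij}w_j$ with $0\le\tilde W_{ij}\le W_{ij}$ for $i\ne j$. Hence each step of (5) multiplies $w$ by some column-stochastic matrix. It preserves $s$ and does not increase $\|w\|_1=|s|+2\mu$. As $Q$ is odd, we may assume $s>0$, so that $\mu=w^-$.

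Consider any $\tau$ consecutive rounds, and the interval within them given by Assumption 2. Let $w$ and $w'$ be the vectors at the start and end of this interval, and write $\mu=\mu(w)$.

Each rounding error affects two coordinates. By (6), one step of (5) therefore differs from multiplication by $W(t)$ by at most

$$2(\sigma\|w\|_1+n^2\kappa)\le4\sigma\|w\|_1$$

in the $1$-norm. Here we used $n^2\kappa\le\sigma q^{-N}\le\sigma s$. Stochastic matrices do not amplify these errors, and there are at most $N$ of them, so

$$\|w'-\Phi w\|_1\le\frac{\rho}{6q}(s+2\mu).\tag{8}$$

Let $r_i=\min_j\Phi_{ij}$. Then $r_i\ge\rho$ and $\sum_ir_i\le1$. By (4),

$$(\Phi w)_i\ge r_i(s+\mu)-\Big(1+\frac1{2q}\Big)r_i\mu=r_i\Big(s-\frac\mu{2q}\Big).\tag{9}$$

If $\mu\le s$, then (8) and (9) give $w'_i\ge3\rho s/4-\rho s/4>0$ for every $i$. If $\mu>s$, they give

$$\mu(w')\le\frac\mu{2q}+\frac{3\mu}{6q}=\frac\mu q.$$

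Thus $\lceil\log_q^+(\mu_0/s)\rceil+1$ windows of $\tau$ rounds suffice. ∎

The search uses only monotonicity, so we analyze it for general nondecreasing functions $g_1,\dots,g_n$ on $[-1,1]$. Suppose that their sum $g$ satisfies

$$\begin{gathered}
g(-1)<0<g(1),\qquad |g(z)|\ge\delta\ \text{ for all }z,\\
\sum_j|g_j(-1)|+g(1)-g(-1)\le\Lambda,
\end{gathered}\tag{10}$$

where $0<\delta\le1\le\Lambda$. Start an epoch with $u_j=g_j(-1)$ and $v_j=g_j(1)$, and use $g_j$ in place of $f_j$ in step (i). The pivots may be any points $a<z_1<\dots<z_{q-1}<b$ on which the regions agree.

**Proposition 1.** Let Assumption 2 and (10) hold. Let $K\ge1$ be arbitrary and let $N\ge N^*$, with $N^*$ as in (7). Then all regions make the same decisions at the same times, and $g(a)<0<g(b)$ after every stage. The $K$ stages together take at most $N/2+2Kh\le 3N/4$ rounds. □

*Proof.* From $N\ge N^*$ we get $h\ge\tau$ and $q^N\ge2\Lambda/\delta$. Since $h\ge\tau$, at the end of a frame every copy of a flag equals the conjunction of its initial values over all regions. Hence all regions make the same decisions.

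*Invariant.* We claim that, at the start of each stage,

$$s(u)=g(a)<0<g(b)=s(v),\tag{11}$$

and that each of $u,v$ either is one-signed or still has its initial value. This is true at the first stage. Assume it at the start of some stage.

By monotonicity, $\|u\|_1\le\sum_j|g_j(-1)|$ and $\|v\|_1\le\Lambda$. Step (i) therefore produces vectors with

$$s(x^k)=s(y^k)=g(z_k),\qquad \|x^k\|_1,\ \|y^k\|_1\le2\Lambda\le q^N.$$

Also $|g(z_k)|\ge\delta\ge q^{-N}$, so Lemma 2 applies to all of them.

A true flag at the end of a frame means that its vector was one-signed at the start of the frame. By Lemma 2 it still is. Thus, for $0<k<q$, the vector $w^k$ is one-signed with sum $g(z_k)$, and $k$ is positive exactly when $g(z_k)>0$. Step (iv) then restores the invariant.

*Length of a stage.* At the start of the stage, define

$$R=\min\{u^-,v^+\},\qquad \Delta=\min_{0<k<q}|g(z_k)|.$$

Each $g_j$ is nondecreasing, so initially $x^k\ge u$ and $y^k\le v$ entrywise. Consequently $\mu(x^k)\le u^-$ and $\mu(y^k)\le v^+$, and

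$$\min\{\mu(x^k),\mu(y^k)\}\le R .$$

By Lemma 2, for every $k$, one of $x^k,y^k$ is one-signed after $\tau(2+\log_q^+(R/\Delta))$ rounds. The next complete frame detects this. The stage therefore lasts at most

$$\tau\big(2+\log_q^+(R/\Delta)\big)+2h\tag{12}$$

rounds.

*Telescoping.* Let $k^*$ be the least positive index, and use primes for values after the stage. If $k^*=1$, then $u'=u$. Otherwise $u'$ is nonpositive with sum $g(z_{k^*-1})$, and for every $0<k<k^*$,

$$(u')^-=|g(z_{k^*-1})|\le|g(z_k)|\le|g(a)|\le u^-.$$

In both cases, $(u')^-$ is the minimum of $u^-$ and the numbers $|g(z_k)|$ with $0<k<k^*$. Symmetrically, $(v')^+$ is the minimum of $v^+$ and the numbers $g(z_k)$ with $k^*\le k<q$. Hence

$$R'=\min\{R,\Delta\},\qquad\text{so that}\qquad\log_q^+(R/\Delta)=\log_q(R/R').\tag{13}$$

Initially $R\le\Lambda$, and by (10) and (11) we always have $R\ge\delta$. Summing (12) over the stages and using (13) gives at most

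$$\tau\big(2K+\log_q(\Lambda/\delta)\big)+2Kh\le N/2+2Kh$$

rounds. ∎

### B. Proof of Theorem 1

Consider an epoch with $N\ge\max\{T_0,N^*\}$, and put $g_j=f_j-p_j(N)$. By Assumption 1, $g(z)\le-\delta$ for $z<z^*$ and $g(z)\ge\delta$ for $z\ge z^*$. Since $f_j(-1)=0$, all of (10) holds.

By Proposition 1, the regions reach step 3 within the epoch, with a common interval satisfying $a<z^*\le b$. Its length is $2q^{-K}\le c$, so $z^*$ is the only criticality value in $(a,b]$. Both conditions in (1) follow.

The first such epoch has $N<2\max\{T_0,N^*\}$ and ends at time $2N$. Every later epoch replaces the outputs by correct ones. This proves (7). ∎

### C. Proofs of Corollary 2 and Theorem 3

The preceding argument shows that epoch $N$ gives correct outputs whenever three conditions hold: the inequalities of Assumption 1 hold at time $N$, $K\ge\log(2/c)$, and $N\ge\tau(8K+2\log(\Lambda/\delta))$. The values of $K$ and $\delta$ may depend on $N$.

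*Proof of Corollary 2.* Substituting $K=\lceil\sqrt N\rceil$ in these conditions proves (a).

For (b), let $\tilde P_N$ be the sum of the modified estimates. Once $\theta\sqrt{\eta(N)}\le1$, (3) gives $\tilde P_N\le P-1/N\le F^+-1/N$. Also $\tilde P_N\to P>F^-$. For all large $N$, the inequalities of Assumption 1 therefore hold with $\delta=1/N$ and a fixed $\Lambda$. Since $\tau(8K+2\log(\Lambda N))=o(N)$, every sufficiently late epoch is correct. ∎

*Proof of Theorem 3.* Let $N\ge\max\{T_0,N^*\}$. Since $h\ge\tau$, each extra frame either gives all regions the same pivot or tells all of them that no criticality lies in $(a,b)$. Proposition 1 applies, and the work takes at most $N/2+(3K+1)h\le N$ rounds. If no criticality lies in $(a,b)$, then $a<z^*\le b$ forces $b=z^*$. Any output of such an epoch is therefore correct.

Suppose that $X\ge1$ loads have criticality in $(a,b)$, and sort them by criticality. If the $i$th supplies the pivot, at most $\max\{i-1,X-i\}$ of them remain in the new open interval. For uniform $i$, this has mean at most $3X/4$. The probability that any load remains after $K$ stages is thus at most $m(3/4)^K\le\alpha$. With probability at least $1-\alpha$, the first epoch with $N\ge\max\{T_0,N^*\}$ produces outputs, and then (7) holds. ∎

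### D. Proofs of Theorem 2 and Corollary 1

Consider a complete $\nu$-ary tree of height $H=2r+1$ in which each internal vertex points to one of its children. Bob knows the pointers at even depths, including the root. Alice knows those at odd depths. The *target* is the leaf reached by following the pointers from the root. The next lemma is a deterministic form of round elimination [15], [16], and is proved in the Appendix.

**Lemma 3.** Suppose that Alice and Bob alternately send $r$ messages each, of $\lambda$ bits, with Alice speaking first. If $\nu\ge3\lambda+7$, no deterministic protocol always lets Alice name the target. □

*Proof of Theorem 2.* Let $r$ be the largest integer with $5(8\nu)^{2r+1}\le1/\varepsilon$. Then $r\ge1$, and maximality gives $(8\nu)^{6r}>1/\varepsilon$. It suffices to show that $T>rdB$ on some instance.

*The instances.* Write the leaves as $\omega\in\{0,\dots,\nu-1\}^H$, in lexicographic order. Let $\pi_i(\omega)\in\{0,\dots,\nu-1\}$ be the pointer at the vertex $(\omega_1,\dots,\omega_{i-1})$. Put $M_i=(8\nu)^{H-i}$ and $M=M_0$, so that

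$$(\nu-1)\sum_{k=i+1}^HM_k<M_i/8\qquad(0\le i\le H).\tag{14}$$

With $i$ ranging over $[H]$, define

$$G_A(\omega)=M+\sum_iM_i\omega_i-2\sum_{i\text{ even}}M_i\pi_i(\omega).$$

Define $G_B$ in the same way, with odd $i$ in the last sum. Alice can compute $G_A$, and Bob can compute $G_B$.

By (14), both functions take values in $(3M/4,9M/8)$. Suppose that $\omega<\omega'$ first differ at position $i$. Then $\pi_k(\omega)=\pi_k(\omega')$ for $k\le i$, so each function increases by at least $M_i-3M_i/8>0$. Both are thus positive and strictly increasing.

Give regions $1$ and $d+1$ one load each for every leaf $\omega$, with criticality $C_\omega=\sum_i\omega_i\nu^{-i}$. Choose the demands so that $f_1(C_\omega)=G_A(\omega)$ and $f_{d+1}(C_\omega)=G_B(\omega)$. The other regions have no loads. Then

$$f(C_\omega)=2M+2\sum_iM_i\big(\omega_i-\pi_i(\omega)\big).$$

These values are strictly increasing even integers, and the value at the target is $2M$.

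Set $P=2M-1$, $p_1\equiv M$, $p_{d+1}\equiv M-1$, and all other estimates to zero. Then $z^*$ is the criticality of the target, $F^+=P+1$, and $F^-\le P-1$. Moreover $f(1)+\sum_j|p_j|<5M\le1/\varepsilon$, and the spacing is $\nu^{-H}\ge\varepsilon$. The instance belongs to $\mathcal I(\varepsilon)$, and the set of loads that region 1 must shed determines the target.

*The simulation.* By time $rdB$ there have been $rd$ rounds with working links. Divide them into $r$ consecutive groups of $d$. A symbol sent into the path by one endpoint cannot affect what the other endpoint sends until $d$ working rounds later. Hence the $d$ symbols that an endpoint sends into the path during a group are determined by its own data and by the other endpoint's symbols in earlier groups.

Alice and Bob can therefore simulate each group with one message each of $d\beta$ bits. After $r$ groups, Alice can compute the state of region 1 at time $rdB$. By Lemma 3 with $\lambda=d\beta$, its decision is wrong on some instance. ∎

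*Proof of Corollary 1.* Since $d\le\beta$, we have $\log(8\nu)=O(\log\beta)$, and Theorem 2 gives the lower bound.

For the upper bound, use the weights of Lemma 1(c), for which $\tau\le8dB$ and $\rho=1/n$. All parameters of the class are known, so a single quantized epoch with $N=\lceil N^*\rceil$ can start at time 0. With $q=\lfloor\sqrt\beta\rfloor$, and since $\log(1/\varepsilon)\ge\log\beta$, its length is $N=O(dB\log(1/\varepsilon)/\log\beta)$. The number of bits in a message is

$$O(q\log(qNn))=O\Big(\sqrt\beta\,\big[\log\beta+\log(nB\log(1/\varepsilon))\big]\Big),$$

which is at most $\beta$ if $C_0$ is large enough. ∎

## V. AN ANALYTICAL COMPARISON

Fix $0<\varepsilon\le1/4$. Give every region three loads, with demands $\varepsilon,1,\varepsilon$ and criticalities $0,1/2,1$. Let $P=n/2$, so that $z^*=1/2$. All regions observe the same estimate $p(t)$. It takes values in $\{2\varepsilon,1\}$ before some time $t_*$ and equals $1/2$ from then on.

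Assumption 1 holds with $T_0=0$ and $\Lambda/\delta=3/\varepsilon$. For any positive vanishing step sizes, (3) also holds with a suitable $\theta$.

**Proposition 2.** Fix any row-stochastic matrices $W(t)$ and any positive step sizes $\eta(t)$, and start (2) at $x(0)=e$. For every integer $0\le t_*\le1/(8\varepsilon)$, some estimate sequence of the above form gives $\zeta_j(t_*)\ne1/2$ for all $j$. □

*Proof.* The coordinates of $x(t)$ remain equal. Their common value $\xi(t)$ satisfies

$$\xi(t+1)=\xi(t)+\eta(t)\big(p(t)-\hat f_1(\xi(t))\big),\qquad0\le\hat f_1\le1+2\varepsilon .$$

Suppose that the output at time $t_*$ is always correct, which means $0<\xi(t_*)\le1/2$. Put $S_t=\sum_{k=t}^{t_*-1}\eta(k)$.

From any reachable $\xi(t)$, continuing with $p=2\varepsilon$ gives $\xi(t_*)\le\xi(t)+2\varepsilon S_t$. Continuing with $p=1$ gives $\xi(t_*)\ge\xi(t)-2\varepsilon S_t$. So every reachable $\xi(t)$ lies in

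$$[-2\varepsilon S_t,\ 1/2+2\varepsilon S_t],$$

an interval of length $A_t=1/2+4\varepsilon S_t$.

The two choices of $p(t)$ lead to states that differ by $(1-2\varepsilon)\eta(t)\ge\eta(t)/2$. Hence $\eta(t)\le2A_{t+1}$, and

$$A_t=A_{t+1}+4\varepsilon\eta(t)\le(1+8\varepsilon)A_{t+1}.$$

Now $A_{t_*}=1/2$, while $\xi(0)=1$ forces $A_0\ge3/2$. Thus $(1+8\varepsilon)^{t_*}\ge3$, which is impossible for $t_*\le1/(8\varepsilon)$. ∎

For example, take the complete graph with $W(t)=ee^T/n$, so that $\tau=1$, and let $\varepsilon=10^{-6}$. By Theorem 1, Algorithm 1 with $q=2$ and exact messages settles within 237 rounds for all these estimates. By Proposition 2, every tuning of (2) needs more than 125,000 rounds for some of them.

## VI. CONCLUSIONS

Exact priority-based load shedding takes a number of mixing times that is logarithmic in the resolution of the data. Reusing the residuals at both ends of the search interval makes the costs of spacing and margin add rather than multiply, and Corollary 1 shows that the resulting bound is sharp on an explicit family of networks.

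We do not claim optimality on every network. In particular, when the graphs are unknown in advance, Lemma 1(a) gives a factor $n^2B/\gamma$, whereas Theorem 2 gives only $nB$ up to a logarithm. We do not determine the best dependence on $n$ in that setting.

## APPENDIX

*Proof of Lemma 1.* We may assume $n\ge2$. Any $nB$ consecutive rounds contain $n-1$ complete blocks. Each block enlarges the set reached from a given region until that set is $[n]$. Hence $D=nB$ is always admissible.

(a) Let $V(x)=\|x-s(x)e/n\|_2^2$. We use the following result [17, Lemmas 3 and 4 of the arXiv version]. Under the hypotheses of (a), if one block of matrices maps $x$ to $x'$, and $x_{(1)}\ge\dots\ge x_{(n)}$ are the sorted entries of $x$, then

$$V(x)-V(x')\ge\frac\gamma2\sum_{i=1}^{n-1}\big(x_{(i)}-x_{(i+1)}\big)^2.$$

We combine it with the Nash inequality method [18]. Let $x$ be a probability vector with $V=V(x)>0$, and put $k=\min\{n,\lceil2/V\rceil\}$. Then

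$$x_{(1)}\ge\|x\|_2^2=V+\frac1n,\qquad x_{(k)}\le\frac1k\le\frac V2+\frac1n,\qquad k-1\le\frac2V.$$

By Cauchy–Schwarz, the sum of squared gaps is at least $V^3/8$. Therefore either $V(x')=0$ or $V(x')^{-2}\ge V^{-2}+\gamma/8$. After $k_0=\lceil648n^2/\gamma\rceil$ blocks, every probability vector has $V\le1/(9n)$. The same holds for the transposed matrices taken in reverse order.

Write a product over $2k_0$ blocks as $\Phi=\Phi_2\Phi_1$, with $k_0$ blocks in each factor. Then $\Phi_{ij}-1/n$ is the inner product of the centered $i$th row of $\Phi_2$ and the centered $j$th column of $\Phi_1$. So $|\Phi_{ij}-1/n|\le1/(9n)$, which gives (4) for $q=2$ and $\rho=8/(9n)$. Take $\tau=(2k_0+1)B$.

(b) All diagonal entries and edge weights are at least $1/n$. A product over $nB$ rounds thus has all entries at least $\rho=n^{-nB}$, and it contracts the $1$-distance between probability vectors by a factor of at most $1-\rho$. A product of $k$ such matrices still has entries at least $\rho$, and its columns are within $2(1-\rho)^k$ of one another. Choose $k$ so that this is at most $\rho/4$, and take $\tau=knB$.

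(c) Divide time into periods of $2D$ rounds. In the first half of a period, consider each pair of a region and a time from which region 1 can be reached by the middle of the period. Choose a next move, possibly waiting, that preserves this property, and put the whole column on that move. Use identity columns elsewhere. These matrices carry all mass to region 1.

In the second half, choose one time-respecting path from region 1 to each of the $n$ regions. Among the paths located at $j$ at time $t$, let $W_{ij}(t)$ be the fraction located at $i$ at time $t+1$. Use an identity column if no path is at $j$. These matrices spread the mass uniformly.

The product over a period is therefore $ee^T/n$, and any $4D$ consecutive rounds contain a full period. ∎

*Proof of Lemma 3.* Consider a set of inputs of one player. Define its *density at a vertex* as the fraction of all assignments of that player's pointers in the subtree at the vertex that occur as restrictions of inputs in the set.

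For $i=0,\dots,2r$, we construct a vertex $o$ at depth $i$ and a set of inputs for each player, with three properties:

- All pairs of inputs from the two sets produce the same first $i$ messages.
- For all these pairs, the pointers lead from the root to $o$.
- At $o$, the player who owns $o$ has density at least $1/2$, and the other has density at least $1/4$.

For $i=0$, take the root and all inputs. Suppose that the construction has reached $i<2r$. The next message is sent by the player who does not own $o$. Restrict that player's set to a suitable single value of the message, keeping density at least $2^{-\lambda-2}$ at $o$. This density is at most the product of the densities at the children of $o$. So that player has density below $1/2$ at no more than $\lambda+2$ children.

For each child $k$, let $d_k$ be the density at $k$ of those inputs of the owner that point from $o$ to $k$. The average of the $d_k$ is at least the owner's density at $o$, and hence at least $1/2$. It follows that at least $\nu/3>\lambda+2$ children have $d_k\ge1/4$.

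Choose one of these children at which the other player has density at least $1/2$, and restrict the owner's set to inputs that point to it. Ownership alternates with depth, so the three properties hold for $i+1$.

After all $2r$ messages, we are at a vertex of depth $2r$, owned by Bob, where his density is at least $1/2$. His pointer there takes at least two values. Fix any input in Alice's set. Two inputs of Bob then give the same transcript and different targets, so Alice errs on one of them. ∎
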